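\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zrelu}{\mathrm{zReLU}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Optimal Accuracy and Complexity of Forecasting High-Resolution Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

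\begin{document}
\maketitle

\begin{abstract}
Complex-valued neural networks have been proposed for forecasting signals whose frequencies may be too close to be resolved. It has not been known how accurately any method can do this, or whether the best accuracy is compatible with polynomial complexity. This work answers both questions. Suppose that $p$ sensors record $n$ samples of a signal with $k$ unknown undamped or damped modes, in Gaussian noise of level $\sigma$. No separation of the modes and no bound on their amplitudes is assumed. We prove that the minimax squared error of forecasting is $\Theta(\sigma^2k^2(p+\log n)/n)$ for $k\le n^{1/2-\epsilon}$ and for all horizons up to order $n/k^2$. We also determine the order of the exponent with which the error grows for more modes or longer horizons. The optimal rate is attained by linear programming, and hence, on bounded signals, by a deep complex-valued network of polynomial size. The main step is the construction, for every choice of modes, of an exact forecasting filter that is bounded and has the smallest possible order of Besov norm.
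\end{abstract}

\section{Introduction}\label{sec:intro}
Sums of a few sinusoids are a basic model in radar, array processing, and time series analysis. The classical methods, such as MUSIC~\cite{schmidt} and ESPRIT~\cite{roy}, estimate the frequencies first. This is exponentially ill-conditioned when many frequencies are closer than the reciprocal of the observation time~\cite{moitra}. A forecast, however, does not need the frequencies, so it may stay accurate in this high-resolution regime.

In their study of neural approximation of invariant functions, Zhang, Wu, and Zhang~\cite{source} suggested that complex-valued networks can exploit the translation and rotation invariance of such signals. They reported a simulation in which such a network forecasts better than MUSIC and ESPRIT, but gave no bound on the forecasting error. Their proposal raises two questions. What is the best accuracy that any forecaster can guarantee? Can a network of polynomial size reach it? To our knowledge, even the correct power of the number $k$ of modes was unknown. The existing arguments give at best $k^3/n$ by exhaustive search and $k^4/n$ by adaptive convex filtering (Subsection~\ref{subsec:related}).

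In this paper, we show that the answer is
\begin{equation}\label{eq:main}
\text{minimax squared forecasting error}\;=\;\Theta\Big(\sigma^2\,\frac{k^2\,(p+\log n)}{n}\Big).
\end{equation}
This holds for horizons $1\le h\le c_0n/k^2$, provided that $k\le n^{1/2-\epsilon}$ or $p\ge\log n$. Here $c_0$ is an absolute constant, and the implied constants depend only on $\epsilon$. The contributions are the following.
\begin{itemize}
\item We construct, for any $k$ modes, an exact forecasting filter with bounded frequency response and Besov norm $\mathcal O(k/\sqrt n)$ in this range of horizons (Theorem~\ref{thm:filter}).
\item We give a forecaster, computed by linear programming, that attains the rate~\eqref{eq:main} without knowing the modes or the noise level (Theorem~\ref{thm:upper}).
\item We prove the matching lower bound. Beyond the horizon $n/k^2$, both bounds acquire a factor $\exp(\Theta(k^2/n+k\sqrt{h/n}))$ (Theorem~\ref{thm:lower}).
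\item We deduce that deep complex-valued networks of polynomial size are minimax optimal (Theorem~\ref{thm:net}), and we treat narrowband random sources and an unknown number of modes.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and reviews earlier work. Section~\ref{sec:filter} constructs the filter. Section~\ref{sec:complexity} establishes the statistical and computational complexity of forecasting. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:conclusion} discusses what remains open. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
This section collects the notation, three classical facts, and the related studies.

\subsection{Notations and Terminologies}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector, or of all entries of a finite sequence of vectors. Let $\D$ be the open unit disc and $\T$ the unit circle, with arc length normalized to total mass one. An arc $I$ has length $|I|$, midpoint $\zeta_I$, and top point $z_I=(1-|I|)\zeta_I$.

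For $f$ analytic in $\D$ and continuous on $\overline\D$, let $\|f\|_\nu$ be its $L^\nu(\T)$ norm, where $\nu\in\{1,\infty\}$. We use the Besov seminorm
\[
\|f\|_\B=\int_0^1\|f'(r\,\cdot)\|_1\,\frac{\dif r}{\sqrt{1-r}} .
\]
The product rule and the maximum principle give
\begin{equation}\label{eq:product}
\|fg\|_\B\le\|f\|_\infty\|g\|_\B+\|g\|_\infty\|f\|_\B .
\end{equation}
For $w\in\overline\D$, put
\[
H_w(z)=\frac{1-|w|^2|z|^2}{|1-\bar wz|^2}.
\]
This is a positive harmonic function on $\D$ with $H_w(0)=1$. For $|w|<1$, its restriction to $\T$ is the Poisson kernel at $w$.

The following facts are standard~\cite{devore,garnett}.
\begin{itemize}
\item[(F1)] The de la Vall\'ee Poussin operator $V_m$ multiplies the coefficient of $z^s$ by $\min\{1,\max\{0,2-s/m\}\}$. It is convolution on $\T$ with a kernel of $L^1$ norm at most $3$. Jackson's inequality gives $\|f-V_mf\|_\nu\le C\|f'\|_\nu/m$.
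\item[(F2)] The means $\|f(r\,\cdot)\|_\nu$ are nondecreasing in $r$. A polynomial $Q$ of degree at most $m$ satisfies Bernstein's inequalities $\|Q'\|_\nu\le m\|Q\|_\nu$ and $\|Q(\rho\,\cdot)\|_\nu\le\rho^m\|Q\|_\nu$ for $\rho\ge1$.
\item[(F3)] If $U$ is positive and harmonic on $\D$, then disjoint arcs $I$ with $U(z_I)\ge t$ have total length at most $C_0U(0)/t$, where $C_0\ge1$ is absolute. This follows from the weak $(1,1)$ inequality for the nontangential maximal function, since $z_I$ lies in a cone of fixed aperture at every point of $I$.
\end{itemize}

\subsection{Estimation and Forecasting of High-Resolution Signals}\label{subsec:related}
Guarantees for subspace methods require separated frequencies, or separated clusters with a signal-to-noise ratio exponential in the cluster size~\cite{li,moitra}. Learned frequency estimators perform well in experiments~\cite{izacard}. Without separation, a signal can still be recovered in mean square inside the observation window~\cite{cai26,ckps,ostrovskii}.

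One route from there to forecasting is an extrapolation inequality. K\'os~\cite{kos} bounded the endpoint value of a sparse Fourier sum by its mean square. Zhang~\cite{rzhang} proved optimal growth bounds outside the window and applied them to prediction from a fitted model. In our setting, the total in-sample squared error is at least of order $\sigma^2k$, and the endpoint inequality costs a factor $k^2/n$. This route therefore stops at $\sigma^2k^3/n$, even if the model is fitted by exhaustive search.

The closest work is the adaptive filtering of Nemirovski and Juditsky~\cite{jn,nemirovski}, developed with Harchaoui and Ostrovskii~\cite{hjno,ohjn}. It selects a filter by minimizing a residual subject to an $\ell^1$ constraint on the Fourier transform of the filter. Ostrovskii~\cite{ostrovskii} controlled the sup norm of the Fourier transform as well, and obtained nearly minimax denoising. Our forecaster follows this scheme, and the error identity~\eqref{eq:identity} comes from it. The Fourier $\ell^1$ norm, however, cannot give a forecasting bound below $k^4/n$ (Subsection~\ref{subsec:lower}). The new ingredient is Theorem~\ref{thm:filter}, which allows the Besov norm to replace it.

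Besov spaces are classical in rational approximation~\cite{peller}, and a related atomic norm has been used for system identification~\cite{shah}. Polynomials with prescribed zeros on $\T$ and small sup norm were studied by Totik and Varj\'u~\cite{totik}, following Hal\'asz. Our lower bound adapts the argument for linear functionals of sparse vectors~\cite{cailow,collier}. No result of~\cite{source} is used in the proofs.

\section{Filters for Translation-Invariant Signal Spaces}\label{sec:filter}
Subsection~\ref{subsec:signals} defines the problem, and Subsection~\ref{subsec:filter} constructs a filter for known modes.

\subsection{Signals of Order $k$}\label{subsec:signals}
\begin{definition}
A sequence $\bx_t\in\C^p$, $t\ge0$, is a \textbf{signal of order $k$} if $\bx_t=\mathbf A\mathbf\Phi^t\boldsymbol s$ for some $\mathbf A\in\C^{p\times k}$, $\boldsymbol s\in\C^k$, and $\mathbf\Phi\in\C^{k\times k}$ whose eigenvalues $\lambda_1,\dots,\lambda_k$ lie in $\overline\D$. The eigenvalues are called the modes.
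\end{definition}
The coordinates of such a signal lie in a translation-invariant space of dimension at most $k$. Let $P(z)=\prod_j(1-\lambda_jz)=\sum_sP_sz^s$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:recurrence}
\sum_{s=0}^kP_s\bx_{t-s}=0\qquad(t\ge k).
\end{equation}

\noindent\textbf{Example 1: Sinusoids.} A diagonal unitary $\mathbf\Phi$ gives $\bx_t=\sum_j\boldsymbol a_je^{\ii\omega_jt}$, with arbitrary frequencies and array responses.

\smallskip\noindent\textbf{Example 2: Trends.} A Jordan block at $1$ gives polynomials of degree less than $k$. These are limits of sinusoids whose frequencies collide.

\smallskip\noindent\textbf{Example 3: Linear Systems.} In general, $\bx$ is the free response of a linear system with $k$ states and spectral radius at most one.

\smallskip
We observe $\by_t=\bx_t+\sigma\bxi_t$ for $t=1,\dots,n$. The entries of $\bxi$ are independent circular complex Gaussians of variance one. The minimax risk at horizon $h$ is
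\[
\mathcal R=\inf_{\hat\bx}\ \sup_{\bx\text{ of order }k}\ \E\,\|\hat\bx(\by_1,\dots,\by_n)-\bx_{n+h}\|^2 .
\]
Throughout the paper, $1\le k,h\le c_0n$ for a small absolute constant $c_0$, and
\[
\kappa=\frac{k^2}{n}+k\sqrt{\frac hn}.
\]
In particular, $\kappa\le2$ whenever $h\le n/k^2$.

\subsection{Exact Forecasting Filters of Small Norm}\label{subsec:filter}
Let $\mathcal F$ be the space of polynomials $\varphi(z)=\sum_{h\le s\le n/4}\varphi_sz^s$, which we call filters. If $P$ divides $1-\varphi$, then~\eqref{eq:recurrence} gives $\bx_{n+h}=\sum_s\varphi_s\bx_{n+h-s}$.

\begin{theorem}\label{thm:filter}
Let $a=Ce^{C\kappa}$ and $b=ak/\sqrt n$, with $C\ge1$ large enough. For all $\lambda_1,\dots,\lambda_k\in\overline\D$, there is a filter $\varphi\in\mathcal F$ such that $P$ divides $1-\varphi$ and
\[
\|\varphi\|_\infty\le a,\qquad\|\varphi\|_\B\le b .
\]
\end{theorem}

Theorem~\ref{thm:filter} says that, for bounded $\kappa$, each mode costs $\mathcal O(n^{-1/2})$ in Besov norm, however the modes cluster. The proof has three steps. We group the modes into clusters, remove each cluster with a rational notch filter, and then cancel all poles exactly. The cancellation is possible in degree $\mathcal O(n)$ if the Poisson kernels at the poles have sum $\mathcal O(n)$, and the clusters are chosen to ensure this.

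For a half-open arc $I$, define the box $\square_I=\{\rho\zeta:\zeta\in I,\ 1-|I|\le\rho\le1\}$.

\begin{lemma}\label{lem:cover}
Let $w_1,\dots,w_k\in\overline\D$, and let $N>k$ be a power of two. There is a family $\I$ of disjoint dyadic arcs, with lengths in $[1/N,1/2]$, that has the following properties. Let $k_I$ count the indices $j$ with $w_j\in\square_I$, and call $w_j$ free if it lies in none of these boxes. Then
\begin{itemize}
\item[(a)] $\sum_{I\in\I}|I|\le2k/N$;
\item[(b)] $k_I\le CN|I|$ for all $I\in\I$;
\item[(c)] the free points lie in $\D$, and $\sum_{w_j\text{ free}}H_{w_j}+\sum_{I\in\I}N|I|H_{z_I}\le CN$ on $\T$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rational}
Let $N>k$ be a power of two. There are points $\alpha_1,\dots,\alpha_q\in\D$ with $q\le3k$ and $\sum_iH_{\alpha_i}\le CN$ on $\T$, and a polynomial $P_1$ of degree at most $2k$, such that
\[
R(z)=\frac{P(z)P_1(z)}{\prod_{i=1}^q(1-\bar\alpha_iz)}
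\]
satisfies $R(0)=1$ and, with $\Delta=Ck^2/N$,
\[
e^{-\Delta/(1-|z|)}\le|R(z)|\le e^\Delta\quad(z\in\D),\qquad\|R\|_\B\le Ce^\Delta k/\sqrt N .
\]
\end{lemma}

\begin{lemma}\label{lem:cancel}
Let $\alpha_1,\dots,\alpha_q\in\D$ satisfy $\sum_iH_{\alpha_i}\le L$ on $\T$, where $L\ge1$. There is a polynomial $E$ of degree at most $CL$, divisible by $\prod_i(1-\bar\alpha_iz)$, such that
\[
E(0)=1,\qquad\|E-1\|_\infty\le\tfrac12,\qquad\|E\|_\B\le Cq/\sqrt L .
\]
\end{lemma}
Exact cancellation matters because the amplitudes are unbounded. Truncating the Taylor series of $R$ would move its zeros and produce an unbounded bias.

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Take $R$ from Lemma~\ref{lem:rational}, and take $E$ from Lemma~\ref{lem:cancel} with $L=CN$. Then $W=RE$ is a polynomial of degree at most $CN$, it is divisible by $P$, and $W(0)=1$. Choose the power of two $N\ge cn$ so that this degree is at most $n/8$. For small $c_0$, we have $k<N$ and $2h\le n/8$. By the two lemmas and~\eqref{eq:product},
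\[
\|W\|_\infty\le2e^\Delta,\qquad\|W\|_\B\le Ce^\Delta k/\sqrt n,\qquad|W(z)|\ge\tfrac12e^{-\Delta/(1-|z|)} .
\]

It remains to remove the coefficients of $z,\dots,z^{h-1}$. Put $\delta=\min\{1,k/\sqrt{nh}\}$ and $r=e^{-\delta}$, so that $1-r\ge\delta/2$. The function $f(z)=1/W(rz)$ satisfies
\[
\|f\|_\infty\le2e^{2\Delta/\delta},\qquad\|f\|_\B\le\|f\|_\infty^2\|W\|_\B ,
\]
where the second bound uses $f'=-rf^2W'(r\,\cdot)$ and (F2). Let $S(z)=(V_hf)(z/r)$. This polynomial has degree less than $2h$ and agrees with $1/W$ up to order $h$ at the origin. The operator $V_h$ commutes with dilations and with $z\frac{\mathrm d}{\mathrm dz}$. Hence (F1) and (F2) give
\[
\|S\|_\infty\le3e^{2h\delta}\|f\|_\infty,\qquad\|S\|_\B\le3e^{2h\delta}\|f\|_\B .
\]
Set $\varphi=1-SW$. Then $\varphi\in\mathcal F$, and $P$ divides $1-\varphi$. Since $h\delta+\Delta/\delta\le C\kappa$, both norm bounds follow from~\eqref{eq:product}.
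\end{proof}

\section{Complexity}\label{sec:complexity}
From now on the modes are unknown.

\subsection{Forecasting by Linear Programming}
\begin{theorem}\label{thm:upper}
There is a forecaster $\hat\bx$, which does not depend on $\sigma$, such that every signal of order $k$ satisfies
\[
\E\|\hat\bx-\bx_{n+h}\|^2\le C\sigma^2\,\frac{k^2(p+\log n)}{n}\,e^{C\kappa}.
\]
It is computed by solving at most $p$ linear programs of size polynomial in $n$.
\end{theorem}

For a polynomial $Q$, write $\langle Q,\by\rangle=\sum_sQ_s\by_{n+h-s}$. This uses only observed values when all exponents of $Q$ lie in $[h,n/2]$. Let
\[
\K=\{\varphi\in\mathcal F:\|\varphi\|_\infty\le a,\ \|\varphi\|_\B\le b\}.
\]
The idea is to choose $\varphi\in\K$ minimizing $\max_{\psi\in\K}\|\langle\psi(1-\varphi),\by\rangle\|$, so that no second filter can find anything to forecast in the residual. This rule respects the symmetries of the problem. It is unchanged by phase rotations and by unitary mixing of the sensors. A frequency shift $\by_t\mapsto e^{\ii\omega t}\by_t$ only rotates the filters, and $\K$ is rotation invariant.

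To obtain a linear program, first suppose that $p\le\lceil\log n\rceil$. Let $\K'$ be a compact set with $\K\subseteq\K'\subseteq2\K$. Let $\mathcal U$ be a set of $n^{\mathcal O(1)}$ vectors in the unit ball of $\C^p$ such that $\|\boldsymbol v\|\le2\max_{\bu\in\mathcal U}\re\bu^*\boldsymbol v$ for all $\boldsymbol v$. Define
\begin{equation}\label{eq:program}
J(\varphi)=\max_{\bu\in\mathcal U,\ \psi\in\K'}\re\bu^*\langle\psi(1-\varphi),\by\rangle,\qquad
\hat\varphi\in\arg\min_{\varphi\in\K'}J(\varphi),\qquad\hat\bx=\langle\hat\varphi,\by\rangle .
\end{equation}

\begin{lemma}\label{lem:lp}
The sets $\K'$ and $\mathcal U$ can be chosen so that~\eqref{eq:program} is a linear program of size polynomial in $n$. Its coefficients are affine functions of $\re\by$ and $\im\by$, with rational coefficients of polynomial bit length.
\end{lemma}

We measure a perturbation $\be=(\be_1,\dots,\be_n)$ by
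\[
\|\be\|_*=\sup_{z\in\D}\sqrt{1-|z|}\,\|G_{\be}(z)\|,\qquad
G_{\be}(z)=\sum_{h\le s\le n/2}\Big(2-\frac1s\Big)\be_{n+h-s}\,z^{s-1}.
\]
This tests $\be$ against damped sinusoids of every frequency and every decay rate.

\begin{lemma}\label{lem:noise}
If all exponents of $Q$ lie in $[h,n/2]$, then $\|\langle Q,\be\rangle\|\le\|Q\|_\B\|\be\|_*$. Moreover, $\|\be\|_*\le2\|\be\|$.

Suppose further that $p\le\lceil\log n\rceil$ and that $\bxi$ is centered Gaussian, with covariance at most the identity as a vector in $\mathbb R^{2np}$. Then $\E\|\bxi\|_*^2\le C\log n$, and $\|\bxi\|_*^2\le C\log(n/\eta)$ with probability at least $1-\eta$ for $0<\eta<1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p\le\lceil\log n\rceil$, and write $\by=\bx+\be$ with $\be$ arbitrary. Let $\varphi^\circ\in\K$ be the filter that Theorem~\ref{thm:filter} provides for the modes of $\bx$. By~\eqref{eq:recurrence}, $\langle Q(1-\varphi^\circ),\bx\rangle=0$ for every polynomial $Q$ of degree at most $n/4$. By~\eqref{eq:product}, $\|\psi(1-\varphi)\|_\B\le10ab$ for all $\psi,\varphi\in2\K$. Taking $Q=\psi$ and using Lemma~\ref{lem:noise}, we obtain
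\[
\|\langle\varphi^\circ(1-\hat\varphi),\by\rangle\|\le2J(\hat\varphi)\le2J(\varphi^\circ)\le20ab\|\be\|_* .
\]
Taking $Q=1-\hat\varphi$ gives $\langle1-\hat\varphi,\bx\rangle=\langle\varphi^\circ(1-\hat\varphi),\bx\rangle$. Therefore
\begin{equation}\label{eq:identity}
\bx_{n+h}-\hat\bx=\langle\varphi^\circ(1-\hat\varphi),\by\rangle-\langle\varphi^\circ(1-\hat\varphi),\be\rangle-\langle\hat\varphi,\be\rangle .
\end{equation}
This yields the deterministic bound
\begin{equation}\label{eq:stable}
\|\hat\bx-\bx_{n+h}\|\le32ab\,\|\be\|_*\le Ce^{C\kappa}\frac{k}{\sqrt n}\,\|\by-\bx\|_* .
\end{equation}
For $\be=\sigma\bxi$, Lemma~\ref{lem:noise} bounds the risk by $Ce^{C\kappa}\sigma^2k^2(\log n)/n$.

For general $p$, divide the sensors into $\lceil p/\lceil\log n\rceil\rceil$ groups of size at most $\lceil\log n\rceil$. Each group observes a signal of order $k$. Forecast the groups separately and add their risks. Lemma~\ref{lem:lp} gives the computational claim.
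\end{proof}

\subsection{Lower Bound for All Forecasters}\label{subsec:lower}
\begin{theorem}\label{thm:lower}
The minimax risk satisfies
\[
\mathcal R\ge c\,\sigma^2\,\frac{k^2}{n}\Big(p\,e^{c\kappa}+\log\Big(1+\frac n{k^2}\Big)\Big).
\]
This remains true for the class of signals for which all entries of $\bx_1,\dots,\bx_n$ have modulus at most $\sigma$.
\end{theorem}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}. The first term comes from colliding modes, and it is present even when the modes are known. The second comes from sinusoids that are too weak to detect but are in phase at time $n+h$.

\begin{proof}
\emph{First term.} Let $\pi_j$ be the orthonormal polynomials for the counting measure on $\{1,\dots,n\}$. The explicit formulas for the discrete Chebyshev polynomials~\cite[\S2.8]{szego} give
\[
\pi_j(n+1)^2=\frac{2j+1}{n}\prod_{i=1}^j\frac{n+i}{n-i}\ge\frac{2j+1}{n}\,e^{j^2/n}.
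\]
The zeros of $\pi_j$ lie in $[1,n]$, so $|\pi_j(n+h)|\ge|\pi_j(n+1)|$. Normalize $\sum_{j<\lceil k/2\rceil}\pi_j(n+h)\pi_j$ to obtain a polynomial $v_0$ with
\[
\sum_{t=1}^nv_0(t)^2=1,\qquad v_0(n+h)^2=\sum_{j<\lceil k/2\rceil}\pi_j(n+h)^2\ge c\,\frac{k^2}n\,e^{ck^2/n}.
\]
Let $v(t)=v_0(t)T_{\lfloor k/2\rfloor}(2t/n-1)$, where $T_j$ is the Chebyshev polynomial. The new factor is at most one in modulus on $[0,n]$. At $n+h$, it equals $\cosh(2\lfloor k/2\rfloor\operatorname{arsinh}\sqrt{h/n})$. Hence $\deg v<k$, $\sum_{t=1}^nv(t)^2\le1$, and $v(n+h)^2\ge c(k^2/n)e^{c\kappa}$.

Give the sensors the signals $\pm\sigma v(t)$, with independent uniform signs. Each sign must be inferred from a Gaussian shift of length at most $\sigma$, so its Bayes squared error is at least $c$. The Bayes risk of forecasting is thus at least $cp\sigma^2v(n+h)^2$.

\emph{Second term.} Set all sensors but one to zero. Choose $k$ disjoint subsets of $\{1,\dots,n\}$ of size $m=\lfloor n/k\rfloor$, and draw $j_1,\dots,j_k$ independently and uniformly, one from each. Put
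\[
x_t=\varepsilon\sum_{i=1}^ke^{2\pi\ii j_i(t-n-h)/n},\qquad\varepsilon^2=\frac{\sigma^2}{2n}\log\Big(1+\frac mk\Big).
\]
Then $x_{n+h}=k\varepsilon$ and $|x_t|\le k\varepsilon\le\sigma$. Let $\mathbb P_1$ be the resulting law of the observations, and let $\mathbb P_0$ be their law for the zero signal. The sinusoids are orthogonal on $\{1,\dots,n\}$. With $x'$ an independent copy of $x$, this gives
\[
1+\chi^2(\mathbb P_1\|\mathbb P_0)=\E\exp\Big(\frac2{\sigma^2}\re\sum_{t=1}^nx_t\overline{x_t'}\Big)
=\Big(1+\frac{e^{2n\varepsilon^2/\sigma^2}-1}{m}\Big)^k=\Big(1+\frac1k\Big)^k\le e .
\]
Consequently $\int\min(\mathrm d\mathbb P_0,\mathrm d\mathbb P_1)\ge1/(2(1+\chi^2))\ge1/(2e)$. Since $|\hat x|^2+|\hat x-k\varepsilon|^2\ge k^2\varepsilon^2/2$, every forecaster has risk at least $ck^2\varepsilon^2$. Finally, $m\ge n/(2k)$. Averaging the two lower bounds proves the theorem.
\end{proof}

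The proof also explains why the Fourier $\ell^1$ norm is inadequate. A filter that is exact for polynomials of degree less than $k$ is exact for $v_0^2$. Thus $\|\varphi\|_1\ge\max_s|\varphi_s|\ge v_0(n+h)^2\ge ck^2/n$. Pairing this norm with the largest Fourier coefficient of the noise, of order $\sigma\sqrt{n\log n}$, gives at best $\sigma^2k^4(\log n)/n$. Exactness for $v_0$ and Lemma~\ref{lem:noise} give $\|\varphi\|_\B\ge ck/\sqrt n$, so Theorem~\ref{thm:filter} is sharp for bounded $\kappa$.

\subsection{Complex-valued Neural Networks}
We use the activation of~\cite{source}: $\zrelu(w)=w$ if $\arg w\in[0,\pi/2]\cup[\pi,3\pi/2]$, and $\zrelu(w)=0$ otherwise. Each neuron applies it to a complex affine function of the inputs and of earlier neurons. The outputs are also such affine functions.

\begin{theorem}\label{thm:net}
For $M\ge1$, there is a zReLU network with $\mathrm{poly}(n,p,\log(2M))$ parameters that satisfies the risk bound of Theorem~\ref{thm:upper} for all signals of order $k$ for which the entries of $\bx_1,\dots,\bx_n$ have modulus at most $M\sigma$.
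\end{theorem}
By Theorem~\ref{thm:lower}, in the range of~\eqref{eq:main} no forecaster improves on this network by more than a constant factor. The signal-to-noise ratio may be exponential in $n$. The proof is a standard circuit simulation, made possible by the stability bound~\eqref{eq:stable}.

\begin{proof}
Rescale so that $\sigma=1$. Let $Y$ be the least power of two above $(Mnp)^{C'}$, with $C'$ a large constant. Suppose first that all entries of $\by$ have modulus less than $Y$. Truncate the binary expansions of their real and imaginary parts at precision $1/(np)$. This changes $\by$ by at most $C$ in Euclidean norm. By~\eqref{eq:stable} and Lemma~\ref{lem:noise}, it preserves the risk bound up to a constant. The same holds for rounding the forecast to that precision.

Linear programming takes polynomial time~\cite{schrijver}. Hence a Boolean circuit of size $\mathrm{poly}(n,p,\log Y)$ maps the input digits to the digits of the forecast. For $|\im w|<Z$,
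\[
\frac{\zrelu(w+2\ii Z)-\zrelu(w+\ii Z)}{\ii Z}=\mathbb I\{\re w\ge0\}.
\]
Two neurons therefore implement a threshold gate on bounded inputs. Such gates extract the input digits one at a time and simulate the circuit. The affine output layer assembles the forecast.

Finally, the event that some entry has modulus at least $Y$ has probability at most $npe^{-Y^2/4}$. All weights are at most $2^{\mathrm{poly}(n,p,\log Y)}$, and $|\zrelu(w)|\le|w|$. So the output is always at most $2^{\mathrm{poly}(n,p,\log Y)}(1+\|\by\|)$. The target $\langle\varphi^\circ,\bx\rangle$ has norm at most $anM\sqrt p$. By the Cauchy--Schwarz inequality, this event contributes at most $1/n$ to the risk when $C'$ is large.
\end{proof}

\section{Applications}\label{sec:app}
Array models such as the one in~\cite{source} allow random sources and correlated noise. Since~\eqref{eq:stable} holds for every perturbation, it extends to the following narrowband setting.

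\begin{assumption}\label{ass:array}
The observations are $\by_t=\bx_t+\sigma\bxi_t$ with $\bx_t=\sum_{j=1}^k\boldsymbol a_js_j(t)$, where:
\begin{itemize}
\item[i)] each $s_j$ is a centered stationary process of variance one, with spectrum in $[\omega_j-1/n,\omega_j+1/n]$ for an unknown $\omega_j$;
\item[ii)] the unknown array responses satisfy $\sum_j\|\boldsymbol a_j\|\le M\sigma$, with $M\ge1$;
\item[iii)] the noise is centered Gaussian, with covariance at most the identity in $\mathbb R^{2np}$.
\end{itemize}
\end{assumption}
The bands may overlap, and the sources may be arbitrarily correlated.

\begin{corollary}
Let $k'=k\lceil C\log(Mn)\rceil$ and $h\le c_0n/k'^2$. Under Assumption~\ref{ass:array}, the forecaster of Theorem~\ref{thm:upper} for order $k'$ has risk at most $C\sigma^2k'^2(p+\log n)/n$.
\end{corollary}
\begin{proof}
Let $m=k'/k$. In the spectral representation of $s_j(t)$, replace the factor $e^{\ii(\omega-\omega_j)(t-n-h)}$ by its Taylor polynomial of degree less than $m$. For $1\le t\le n$, the error in this factor is at most $2^m/m!$. We obtain a random signal $\tilde\bx$ of order $k'$ such that $\tilde\bx_{n+h}=\bx_{n+h}$ and
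\[
\E\sum_{t=1}^n\|\bx_t-\tilde\bx_t\|^2\le nM^2\sigma^2(2^m/m!)^2\le\sigma^2 .
\]
Apply~\eqref{eq:stable} to $\tilde\bx$ in each group of sensors, and use Lemma~\ref{lem:noise}.
\end{proof}

The number of modes is often unknown. If $\sigma$ is known, one convex program serves all orders at once.

\begin{corollary}
Let $p=1$ and $0<\eta<1$. There is a forecaster depending only on $n,h,\sigma,\eta$ with the following property. For every $k$ with $hk^2\le c_0n$ and every signal of order $k$, its error is at most $C\sigma k\sqrt{\log(n/\eta)/n}$ with probability at least $1-\eta$.
\end{corollary}
\begin{proof}
Fix the value of $a$ corresponding to $\kappa=2$, and let $\tau=C\sigma\sqrt{\log(n/\eta)}$. By Lemma~\ref{lem:noise}, $\tau\ge(1+a)\sigma\|\bxi\|_*$ with probability at least $1-\eta$. With $\varphi$ and $\psi$ ranging over the filters of sup norm at most $a$, let $\hat\varphi$ minimize
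\[
\tilde J(\varphi)=\max_\psi\big\{|\langle\psi(1-\varphi),\by\rangle|-\tau\|\psi\|_\B\big\}+\tau\|\varphi\|_\B .
\]
On the above event, \eqref{eq:product} gives $\tilde J(\varphi^\circ)\le2\tau\|\varphi^\circ\|_\B$. By~\eqref{eq:identity}, the error of $\langle\hat\varphi,\by\rangle$ is at most
\[
|\langle\varphi^\circ(1-\hat\varphi),\by\rangle|+\tau\|\varphi^\circ\|_\B+\tau\|\hat\varphi\|_\B
\le\tilde J(\hat\varphi)+2\tau\|\varphi^\circ\|_\B\le4\tau\|\varphi^\circ\|_\B .
\]
Theorem~\ref{thm:filter} bounds the last expression by $C\tau k/\sqrt n$.
\end{proof}

\section{Conclusions, Discussions, and Prospects}\label{sec:conclusion}
We have determined the minimax rate of forecasting signals with $k$ arbitrary undamped or damped modes, and shown that linear programs and complex-valued networks of polynomial size attain it. For example, to forecast one step with a mean squared error per sensor that is a small fixed fraction of $\sigma^2$, $\Omega(k^2)$ samples are necessary and $\mathcal O(k^2\log(2k))$ suffice. With at least $\log n$ sensors and $h\le c_0n/k^2$, knowing the modes improves the worst-case risk by only a constant factor.

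Three questions remain. When $k=n^{1/2-o(1)}$, $p=o(\log n)$, and $\kappa$ is bounded, our bounds differ by a factor of at most $\mathcal O(\log n)$. For large $\kappa$, we have found the order of the exponent but not its constant. Finally, the network in Theorem~\ref{thm:net} has polynomial depth and prescribed weights. We do not know whether networks of bounded depth, or networks trained by gradient descent, reach the same rate.

\appendix
\section{Full Proofs of the Lemmas for Theorem~\ref{thm:filter}}
Write $d(z,w)=|1-\bar wz|$ for $z,w\in\overline\D$. This function is symmetric and $1$-Lipschitz in each variable. It satisfies $d(z,w)\ge1-|w|$, and $d(z,w)=|z-w|$ if either point is on $\T$. The box $\square_I$ contains $z_I$ and $\zeta_I$ and has diameter at most $8|I|$.

\subsection{Proof of Lemma~\ref{lem:cover}}
We use a Calder\'on--Zygmund stopping time in which the arcs already selected contribute to the stopping rule. Examine the dyadic arcs of lengths $1,1/2,\dots,1/N$ in decreasing order of length, skipping those contained in a selected arc. Select $J$ if
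\[
U_J(z_J)\ge2C_0N,\qquad\text{where}\quad U_J=\sum_{j=1}^kH_{w_j}+\sum_{I\text{ selected},\ |I|>|J|}N|I|H_{z_I}.
\]
The whole circle is not selected, since $U_\T(0)=k<N$.

Call an arc a \emph{leaf} if it is selected, or if it has length $1/N$ and lies in no selected arc. The leaves partition $\T$. The dyadic parent $\hat I$ of a leaf $I$ was examined and rejected, so
\begin{equation}\label{eq:parent}
U_{\hat I}(z_{\hat I})<2C_0N .
\end{equation}
Let $\I$ consist of the selected arcs and of all other leaves whose boxes contain some $w_j$.

\emph{Proof of (a).} Let $\Lambda$ be the total length of the selected arcs. The function $U=\sum_jH_{w_j}+\sum_{I\text{ selected}}N|I|H_{z_I}$ dominates every $U_J$, and $U(0)=k+N\Lambda$. By (F3), $\Lambda\le(k+N\Lambda)/(2N)$, so $\Lambda\le k/N$. There are at most $k$ other arcs in $\I$, each of length $1/N$.

\emph{Proof of (b).} For $w\in\square_I\subseteq\square_{\hat I}$, we have $d(z_{\hat I},w)\le1-|z_{\hat I}|^2+8|\hat I|\le10|\hat I|$. Hence $H_w(z_{\hat I})\ge1/(100|\hat I|)$, and~\eqref{eq:parent} gives (b).

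\emph{Proof of (c).} Fix $\zeta\in\T$. Let $J$ be a leaf minimizing $|\zeta-z_J|$, and call the minimum $\ell$. Then $\ell\ge|J|$.

We claim that $|\zeta-w|\ge\ell/10$ whenever $w$ is a free point or the top point of a leaf. The second case is immediate. In the first, write $w=\rho\zeta'$, with $\zeta'$ in a leaf $I$. Since $w\notin\square_I$, we have $1-\rho>|I|$; in particular $w\in\D$. Then
\[
|w-z_I|\le1-\rho+8|I|\le9(1-\rho)\le9|\zeta-w| .
\]
Thus $\ell\le|\zeta-z_I|\le10|\zeta-w|$, which proves the claim.

Also $|\zeta-z_{\hat J}|\le\ell+16|J|\le17\ell$. For the points $w$ in the claim, it follows that $d(z_{\hat J},w)\le Cd(\zeta,w)$, and hence $H_w(\zeta)\le CH_w(z_{\hat J})$. Every arc of $\I$ longer than $\hat J$ is selected. By~\eqref{eq:parent}, these arcs and the free points contribute at most $CU_{\hat J}(z_{\hat J})\le CN$ to the sum in (c).

Each remaining arc has $|I|\le2\ell$. For $\zeta'\in I$, we have $\ell+|\zeta-\zeta'|\le10|\zeta-z_I|$, because both $\ell$ and $|I|$ are at most $|\zeta-z_I|$. Therefore
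\[
N|I|H_{z_I}(\zeta)\le\frac{2N|I|^2}{|\zeta-z_I|^2}\le CN\int_I\frac{\ell\dif\zeta'}{(\ell+|\zeta-\zeta'|)^2}.
\]
The arcs are disjoint, and the integral over all of $\T$ is at most $C$. This proves (c). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rational}}
For $w\in\overline\D$ and $0<\delta\le1$, define the notch
\[
F_{w,\delta}(z)=\frac{1-\bar wz}{1-\bar\alpha z},\qquad\alpha=(1-\delta)w .
\]
We call $\alpha$ its parameter. We have $F_{w,\delta}(0)=1$, and direct calculation shows that on $\D$
\begin{equation}\label{eq:notch}
|F_{w,\delta}|\le\frac2{2-\delta}\le e^\delta,\qquad
\frac1{|F_{w,\delta}(z)|}\le1+\frac\delta{1-|z|},\qquad
|F_{w,\delta}'(z)|\le\frac{\delta}{d(z,\alpha)^2}.
\end{equation}

Apply Lemma~\ref{lem:cover} with $w_j=\bar\lambda_j$. By (a), $\I$ has at most $2k$ arcs. For $I\in\I$, put $\gamma_I=N|I|^2$ and $\beta_I=\min\{1,\gamma_I\}$, so that $\beta_I\ge|I|$. Define
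\[
R=\prod_{I\in\I}\Big(F_{\zeta_I,\beta_I}\prod_{w_j\in\square_I}F_{w_j,|I|}\Big).
\]
Each cluster thus has one wide notch in addition to the notches at its modes. The wide notch is not needed for the zeros, but it makes the Besov integral small.

The points $\alpha_i$ are the parameters of all these notches, together with the free points. A free point contributes the same factor $1-\bar w_jz$ to $P$ and to the denominator. So $R$ has the stated form, with $P_1=\prod_I(1-\bar\zeta_Iz)$ and $q\le3k$.

\emph{Poisson kernels.} Let $\zeta\in\T$. For $\alpha=(1-|I|)w_j$ with $w_j\in\square_I$, we have $|I|\le1-|\alpha|\le2|I|$ and $|\alpha-z_I|\le9|I|$. Thus $|\zeta-z_I|\le10|\zeta-\alpha|$, and $H_\alpha(\zeta)\le CH_{z_I}(\zeta)$. For $\alpha=(1-\beta_I)\zeta_I$, we have $|\alpha-z_I|\le\beta_I\le|\zeta-\alpha|$. Thus $H_\alpha(\zeta)\le8(\beta_I/|I|)H_{z_I}(\zeta)\le8N|I|H_{z_I}(\zeta)$. Parts (b) and (c) now give $\sum_iH_{\alpha_i}\le CN$.

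\emph{Modulus.} By (a) and (b), the values of $\delta$ over all notches add up to
\[
\sum_I(\beta_I+k_I|I|)\le CN\sum_I|I|^2\le Ck^2/N=\Delta .
\]
The bounds on $|R|$ follow from~\eqref{eq:notch}. Every subproduct of $R$ is also bounded by $e^\Delta$.

\emph{Besov norm.} By the product rule, $|R'|\le e^\Delta\sum_ID_I$, where
\[
D_I=|F_{\zeta_I,\beta_I}'|+|F_{\zeta_I,\beta_I}|\sum_{w_j\in\square_I}|F_{w_j,|I|}'| .
\]
Put $t=|z-\zeta_I|$. The parameter of the wide notch satisfies $d(z,\alpha)\ge\max\{\beta_I,t-\beta_I\}\ge(t+\beta_I)/3$. The other parameters of the cluster satisfy $d(z,\alpha)\ge\max\{|I|,t-9|I|\}\ge t/10$. Using~\eqref{eq:notch} and (b), we get
\[
D_I(z)\le\frac{9\beta_I}{(t+\beta_I)^2}+\frac{3t}{t+\beta_I}\cdot\frac{100k_I|I|}{t^2}\le\frac{C\gamma_I}{t(t+\beta_I)} .
\]
The measure $\mathrm d\mu=(1-r)^{-1/2}\dif r\dif\zeta$, where $z=r\zeta$, gives mass at most $Cs^{3/2}$ to $\{t\le s\}$. Splitting into dyadic ranges of $t$,
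\[
\int D_I\dif\mu\le C\gamma_I\sum_{s\in2^{\mathbb Z}}\frac{\sqrt s}{s+\beta_I}\le\frac{C\gamma_I}{\sqrt{\beta_I}}\le C\sqrt N\,|I|\Big(1+\frac{2k}{\sqrt N}\Big).
\]
Sum over $I$ using (a), and absorb the last factor by enlarging the constant in $\Delta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cancel}}
Let $B(z)=\prod_i(z-\alpha_i)/(1-\bar\alpha_iz)$. On $\T$, we have $|B|=1$ and $|B'|=\sum_iH_{\alpha_i}$. Thus $\|B'\|_\infty\le L$ and $\|B'\|_1=q$. By (F1), we may choose $m=\lceil CL\rceil$ so that $B_m=V_mB$ satisfies
\[
\|B-B_m\|_\infty\le\tfrac1{12},\qquad\|B-B_m\|_1\le Cq/m .
\]
Work in the algebra of functions analytic in $\D$ and continuous on $\overline\D$, and write $\equiv$ for congruence modulo $B$. Since $z^{2m}\overline{B_m(1/\bar z)}$ is a polynomial, the function
\[
g(z)=z^{2m}-B(z)\,z^{2m}\overline{B_m(1/\bar z)}
\]
belongs to this algebra. It satisfies $g\equiv z^{2m}$, and $|g|=|B-B_m|$ on $\T$.

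Define the operator $\mathsf Tf=g\,z^{-2m}(f-V_{2m}f)$. It preserves the algebra and satisfies
\[
\|\mathsf Tf\|_\nu\le\tfrac13\|f\|_\nu\quad(\nu=1,\infty),\qquad f-\mathsf Tf\equiv V_{2m}f .
\]
Let $f=\sum_{i\ge0}\mathsf T^i(z^{2m}g)$ and $Q=V_{2m}f$. Then $Q$ is a polynomial of degree less than $4m$, and
\[
Q\equiv f-\mathsf Tf=z^{2m}g\equiv z^{4m},\qquad\|Q\|_\nu\le\tfrac92\|g\|_\nu .
\]
Hence $\prod_i(z-\alpha_i)$ divides the monic polynomial $z^{4m}-Q$. The reversed polynomial
\[
E(z)=1-z^{4m}\overline{Q(1/\bar z)}
\]
is therefore divisible by $\prod_i(1-\bar\alpha_iz)$. It has degree at most $4m$, and it satisfies $E(0)=1$, $\|E-1\|_\infty\le1/2$, and $\|E-1\|_1\le Cq/m$.

Finally, (F2) and Cauchy's formula give $\|E'(r\,\cdot)\|_1\le\min\{4m,1/(1-r)\}\|E-1\|_1$. Integrating against $(1-r)^{-1/2}$ yields $\|E\|_\B\le C\sqrt m\,\|E-1\|_1\le Cq/\sqrt L$. \hfill$\square$

\section{Full Proofs of the Lemmas for Theorem~\ref{thm:upper}}
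\subsection{Proof of Lemma~\ref{lem:lp}}
For $\mathcal U$, take the points of a rational cubic lattice of mesh comparable to $c/\sqrt p$ in the unit ball of $\mathbb R^{2p}$. For small $c$, they form a $1/2$-net of the unit sphere. By a volume bound, there are at most $C^p=n^{\mathcal O(1)}$ of them.

On $\mathcal F$, both $\|\varphi\|_\infty$ and $\|\varphi\|_\B$ are at least $\max_s|\varphi_s|$. Both $\varphi$ and $\varphi'$ are Lipschitz on $\overline\D$ with constant $n^3\max_s|\varphi_s|$. The two norms are therefore approximated within one percent by a maximum of $|\varphi|$ and by a positive rational combination of values of $|\varphi'|$, respectively, at $n^{\mathcal O(1)}$ rational points. Replacing each modulus by $\max\{|\re|,|\im|\}$ costs a factor $\sqrt2$. Bounding the resulting norms by rational numbers slightly larger than $a$ and $b$ defines a polytope $\K'$ with $\K\subseteq\K'\subseteq2\K$. With auxiliary variables, it is described by polynomially many linear inequalities. Their bit length is polynomial because $\kappa\le Cn$.

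For fixed $\bu$, the maximum over $\psi$ in~\eqref{eq:program} is a linear program whose objective vector is affine in $\varphi$. Replace it by its dual, with separate dual variables for each $\bu$. Minimizing a common upper bound for the dual objectives, jointly over $\varphi\in\K'$ and the dual variables, is a linear program of the required form. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise}}
Orthogonality of the monomials gives
\[
\int_0^1\!\!\int_\T Q'(r\zeta)\,G_{\be}(r\bar\zeta)\dif\zeta\dif r=\sum_s\frac{s(2-1/s)}{2s-1}\,Q_s\be_{n+h-s}=\langle Q,\be\rangle .
\]
The first inequality follows from $\|G_{\be}(r\bar\zeta)\|\le\|\be\|_*/\sqrt{1-r}$. The second follows from the Cauchy--Schwarz inequality and $(1-r)\sum_{s\ge1}r^{2s-2}\le1$.

For the Gaussian bounds, choose $n^{\mathcal O(1)}$ points in $\D$ so that every $z\in\D$ is within $n^{-3}$ of a chosen point $z'$ with $|z'|\le|z|$. Since $\|G_{\bxi}'\|\le2n^{3/2}\|\bxi\|$ on $\D$,
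\[
\|\bxi\|_*\le2\max_{z',\,\bu\in\mathcal U}\sqrt{1-|z'|}\,\re\bu^*G_{\bxi}(z')+2n^{-3/2}\|\bxi\| .
\]
Each variable in the maximum is a centered Gaussian of variance at most $4$. The last term is at most a constant times the largest absolute real coordinate of $\bxi$. Thus $\|\bxi\|_*$ is at most a constant times the largest modulus of $n^{\mathcal O(1)}$ centered Gaussians of variance at most $4$. A union bound gives the tail estimate, and integrating it gives the moment estimate. \hfill$\square$

\end{document}
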